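\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Optimal quarantine in structured populations with limited hospital capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies a population-wide quarantine in SIR models whose groups share one recovery rate. The aim is to minimise a weighted final size under a linear budget and a bound $K$ on the hospital load. There is no deadline, and the strictest quarantine is partial but strong enough to make the epidemic and the load decline. For a homogeneous population the known optimal strategy has four phases: wait, hold the load at capacity, apply one strict quarantine, and release. We determine for which contact structures this remains true, allowing the first two phases to alternate. It holds for every capacity and every feasible budget under proportionate mixing, and in the edge-based model of configuration networks. For every other irreducible contact matrix it fails for some data, because the state at which herd immunity is reached depends on the speed of the epidemic. For small $K$ and a seed close to the dominant eigenvector we prove two further results. For every irreducible matrix, the four-phase strategy is exactly optimal until the budget is so large that further spending can gain only $O(K)$. For matrices of rank two and an initial load of at least $K^2$, we solve the problem to first order in $K$ for budgets that exceed the minimum by a fixed factor. Where speed is harmful, the optimal load follows an explicit profile that leaves beds empty.
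\end{abstract}

\maketitle

\section{Introduction}

When a new infection spreads and no vaccine is at hand, the main tool of a government is to reduce contacts. Quarantines are expensive, so only a limited amount of them can be afforded. Hospitals have a fixed number of beds, so the epidemic cannot be left to run at its own pace. Within these two limits one would like as few people as possible to fall ill.

For the homogeneous SIR model \cite{KM} this question is well understood. Ketcheson \cite{Ket} and Bliman et al \cite{BDPV} minimised the final size over a given intervention period, while Balderrama et al \cite{B22} and Britton and Leskel\"a \cite{BL} imposed a linear budget. In all these works a single strict quarantine is optimal. Miclo et al \cite{MSW} and Avram et al \cite{AFG} minimised the cost under a bound on the number of infected, and found that this number should be held at the bound. A similar phase appears in \cite{Mor,Ser}. Balderrama, Prieto, S\'anchez de la Vega and Vazquez \cite{BPSV} combined the final size, the budget and the hospital bound over a finite period. Under a condition on the points where the trajectory meets the bound, they obtained a strategy with four phases: wait, maintain, suspend and release.

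Real populations consist of groups with different contacts and risks. Quarantine problems for such populations have mostly been solved numerically \cite{ACWW}. The extension of the exact results to richer models is raised in \cite{BPSV,BL,Cia}, and the authors of \cite{BL} expect no major qualitative change. There is a reason for doubt. Heterogeneity changes the level of herd immunity \cite{BBT}, and for general mixing the threshold is a surface of states \cite{Alm,Boo}. A quarantine may therefore affect where this surface is crossed, even if it treats all groups alike.

In this article we decide for which contact structures the strategy of \cite{BPSV} is optimal. Throughout, the groups have a common recovery rate, the load is a linear function of the infected, and there is no deadline. The strictest quarantine is partial but makes the epidemic and the load decline. We allow the waiting and maintaining phases to alternate.

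We first show that the answer is governed by the rank of the contact matrix. For rank one, and for the edge-based model of configuration networks, every optimal control has the four phases, whatever the capacity, the feasible budget and the risks of the groups (Theorem \ref{th:one}). For every irreducible matrix of higher rank this is false for some data (Corollary \ref{co:iff}).

We then describe what happens in higher rank when the capacity $K$ is small and the seed is close to the dominant eigenvector. The least feasible budget is $I/K+O(1)$, with an explicit $I$. For budgets up to $I/K+\ln(1/K)-O(1)$ the four-phase strategy is exactly optimal, and no larger budget improves the outcome by more than $O(K)$ (Theorem \ref{th:small}). For budgets $\bar b/K$ with $\bar b>I$, a function $\kappa$ that measures the effect of speed becomes decisive. If $\kappa$ is negative somewhere, no four-phase control is optimal (Theorem \ref{th:fail}). For rank two and an initial load of at least $K^2$ we find the optimal value to first order and, when $\kappa\not\equiv0$, the limiting hospital load (Theorem \ref{th:two}). To our knowledge, no exact or asymptotic solution of this problem was known for more than one group.

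The use of the maximum principle and of the constancy of the Hamiltonian follows \cite{BPSV}. The phase-plane analysis of the costate made there is not available in higher dimension. We replace it by a positivity argument in rank one, and by an estimate of the costate through a Markov chain in general rank. Doeblin's contraction \cite{Sen} and the stability of slowly varying systems \cite{Kha} are used as standard tools.

Section \ref{se:problem} states the problem, and section \ref{se:pmp} reduces the four-phase structure to a sign condition. The theorems are proved in section \ref{se:main}. Section \ref{se:examples} treats two groups, and section \ref{se:summary} discusses open questions. Three lemmas are proved in the Supplement.

\section{Problem statement and preliminaries}\label{se:problem}

Consider $n$ groups, whose susceptible and infected individuals form column vectors $x$ and $y$. As in \cite{BPSV}, transmission is multiplied by a control $\sigma(t)\in[\sigma_s,\sigma_f]$. We choose units so that $\sigma_f$ and the recovery rate equal one, and assume $s=\sigma_s/\sigma_f\in(0,1)$. Then
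\begin{equation}\label{eq:M}
\dot x=-\sigma B(x)y,\qquad \dot y=\sigma B(x)y-y,\qquad B(x)=\diag(x)A .
\end{equation}
The matrix $A\ne0$ is nonnegative and irreducible, $x_0>0$, and $y_0\ge0$ is nonzero. We do not normalise the total population, since rescaling it amounts to rescaling $A$. A positive row vector $p$ gives the hospitalised fractions, so that the load is $h=py$. A positive row vector $w$ gives the harm of an infection in each group. The problem is
\begin{equation}\label{eq:P}
\max\ J=wx_\infty\quad\text{subject to}\quad \sigma(t)\in[s,1],\quad \int_0^\infty(1-\sigma)\,dt\le b,\quad h(t)\le K\ \text{ for all }t\ge0,
\end{equation}
over measurable controls. We call $\int(1-\sigma)$ the \textbf{cost}. The optimal value is $V(b)$, and $b_{\min}$ is the least feasible budget.

We also consider the model
\begin{equation}\label{eq:N}
\dot\theta=-\sigma y_1,\qquad \dot y_1=\sigma f(\theta)y_1-y_1,\qquad \dot y_2=\sigma k(\theta)y_1-y_2,\qquad h=y_2,\qquad J=\theta_\infty .
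\end{equation}
Here $y_1(0),y_2(0)>0$, and $f,k$ are smooth on $[\theta_-,\theta_0]$, with
\[
f'>0,\qquad k>0,\qquad k'\ge0,\qquad y_1(0)+\int_{\theta_-}^{\theta_0}(f-1)\,d\theta<0 .
\]
The last condition keeps $\theta$ away from $\theta_-$, because $\dot y_1\le(1-f)\dot\theta$. This model covers two standard cases.

\textbf{Proportionate mixing.} If $A$ has rank one, then $A_{ij}=S_iQ_j$ with positive factors. Put $y_1=Qy$, $y_2=py$ and $\theta_0=0$. Then $x_i=x_{0i}e^{S_i\theta}$, and \eqref{eq:N} holds with $f=\sum Q_iS_ix_i$ and $k=\sum p_iS_ix_i$.

\textbf{Configuration networks.} Let the degrees have a bounded law $(P_d)$ with generating function $\Psi$, giving positive mass to some $d\ge3$. Let $Q\sigma$ be the transmission rate along an edge, and let a uniformly chosen fraction $1-\varsigma\in(0,1)$ of the vertices be infected initially. The edge-based equations \cite{Vol,Mil} are \eqref{eq:N} with $\theta_0=1$, $y_1(0)=Q(1-\varsigma)$ and
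\[
f=Q\left(\varsigma\Psi''(\theta)/\Psi'(1)-1\right),\qquad k=\varsigma\sum_d p_dP_d\,d\,\theta^{d-1},
\]
where $p_d>0$ is the hospitalised fraction for degree $d$.

In both cases every positively weighted number of final susceptibles is increasing in $\theta_\infty$.

Both models have the form $\dot x=-\sigma E(x)y$, $\dot y=\sigma B(x)y-y$, $h=py$, $J=wx_\infty$. In \eqref{eq:M} we have $E=B$. In \eqref{eq:N} we have $x=\theta$, $E=(1,0)$, $p=(0,1)$ and $w=1$, and the columns of $B$ are $(f,k)^T$ and $0$. The \textbf{reproduction number} $r(x)$ is the Perron root of $B(x)$ in \eqref{eq:M} and is $f(\theta)$ in \eqref{eq:N}. With $g=pB(x)y/h$ we have
\[
\dot h=(\sigma g-1)h .
\]
We always assume
\begin{equation}\label{eq:H}
h(0)<K,\qquad s\,r(x_0)<1,\qquad s\,g(0)\le1 .
\end{equation}

An admissible control is called a \textbf{four-phase control} if there are times $0\le t_2\le t_3<\infty$ such that, almost everywhere,
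\begin{equation}\label{eq:four}
\sigma(t)=\begin{cases}
1&\text{for } t<t_2 \text{ and } h(t)<K,\\
1/g(t)&\text{for } t<t_2 \text{ and } h(t)=K,\\
s&\text{for } t_2<t<t_3,\\
1&\text{for } t>t_3 .
\end{cases}
\end{equation}
Before $t_2$, such a control restricts contacts only as much as is needed to respect the capacity.

We write $|\cdot|$ for the $\ell^1$ norm, $\circ$ for the componentwise product, and $z^\pm$ for positive and negative parts.

\begin{lemma}\label{le:exist}
If an admissible control exists, so does an optimal one. For a control of finite cost, $r(x_\infty)<1$ and $y$ decays exponentially. For large $T$, the payoff $J_T$ obtained by using this control from time $T$ on is a $C^1$ function of the state near $(x(T),y(T))$. Its gradient is bounded uniformly in $T$, and $\partial_xJ_T\to w$ along the trajectory.
\end{lemma}

\begin{proof}
The admissible controls form a weak-$*$ compact set, on which the state at each time is continuous. Hence $J=\inf_t wx(t)$ is upper semicontinuous and attains its maximum.

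The function $y$ is integrable and Lipschitz, so it tends to zero. Let $\zeta$ be the left Perron vector of $B(x_\infty)$ in \eqref{eq:M}, and $\zeta=(1,0)$ in \eqref{eq:N}. Then $\zeta\dot y\ge(\sigma r(x_\infty)-1)\zeta y$, and a finite cost forces $r(x_\infty)<1$.

There is therefore a positive row vector $\zeta'$ with $\zeta'B(x)\le(1-\epsilon)\zeta'$ near $x_\infty$. So $y$ decays exponentially for all nearby states and all controls. In the norm $\|\delta y\|=\sum\zeta_i'|\delta y_i|$, the variational equations give
\[
\tfrac{d}{dt}|\delta x|\le C|y||\delta x|+C\|\delta y\|,\qquad \tfrac{d}{dt}\|\delta y\|\le-\epsilon\|\delta y\|+C|y||\delta x| .
\]
Thus $\delta x$ is bounded and converges uniformly. If $\delta y(T)=0$, it changes by $O(|y(T)||\delta x(T)|)$. This proves the assertions on $J_T$.
\end{proof}

\section{Necessary conditions for an optimal control}\label{se:pmp}

Let $\sigma$ be optimal. Its \textbf{contact set} $\cC=\{t:h(t)=K\}$ is a compact subset of $(0,\infty)$. The maximum principle with state constraints \cite{IT,DO} provides numbers $\lambda_0,\beta\ge0$ and a nonnegative measure $\mu$ supported in $\cC$, not all zero. It also provides bounded right-continuous row vectors $a$ and $\ell$, the costates of $x$ and $-y$. With the \textbf{switching function}
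\[
\Phi=(aE+\ell B)y-\beta,
\]
the Hamiltonian is $\ell y-\beta-\sigma\Phi$, and the following conditions hold.
\begin{enumerate}
\item The costates satisfy
\begin{equation}\label{eq:adj}
\dot a=\sigma\,\partial_x\big[(aE+\ell B)y\big],\qquad d\ell=\big[\ell-\sigma(aE+\ell B)\big]dt-p\,d\mu ,
\end{equation}
and $a\to\lambda_0w$. If $\lambda_0=0$, they vanish after the support of $\mu$.
\item Almost everywhere, $\sigma=s$ where $\Phi>0$ and $\sigma=1$ where $\Phi<0$.
\item The Hamiltonian vanishes, that is,
\begin{equation}\label{eq:ham}
m:=\ell y=\beta+\min(\Phi,s\Phi).
\end{equation}
\item If $\beta>0$, the whole budget is used.
\end{enumerate}
To obtain these conditions on $[0,\infty)$, apply the principle on $[0,T]$ with the payoff $J_T$ of Lemma \ref{le:exist}, and normalise $\lambda_0+\beta+\mu(\cC)=1$. At large times $t$ the costate $(a,-\ell)$ equals $\lambda_0\nabla J_t$, so it depends only on $\lambda_0$ and $\mu$, and linearly. We may therefore let $T\to\infty$ along a subsequence on which the multipliers converge weak-$*$. The Hamiltonian is constant, and the constant is zero because $y\to0$.

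Put $N=-aEy$, which is continuous. Differentiating with \eqref{eq:adj} and using \eqref{eq:ham}, we obtain
\begin{equation}\label{eq:ids}
d\Phi=N\,dt-gK\,d\mu,\qquad dm=\sigma N\,dt-K\,d\mu,\qquad D:=\ell(B-1)y=N+(1-s)\Phi^+ .
\end{equation}

In the next two lemmas we assume that $sg<1$ for $t>0$. This will be checked in each application.

\begin{lemma}\label{le:contact}
At every $t\in\cC$ we have $g(t)\ge1$ and $\Phi(t)\le\Phi(t^-)\le0$. If $g(t)>1$, then $\Phi(t)=\Phi(t^-)=0$.
\end{lemma}

\begin{proof}
If $g(t)<1$ or $\Phi(t^-)>0$, then $h$ is strictly decreasing just before $t$, which is impossible. The jumps of $\Phi$ are downward by \eqref{eq:ids}. If $g(t)>1$ and $\Phi(t)<0$, then $\sigma=1$ just after $t$, and $h$ exceeds $K$.
\end{proof}

\begin{lemma}\label{le:crit}
Suppose that $\beta>0$ and that there is $t_*\ge0$ with the following property: at every zero $t\neq t_*$ of $\Phi$, we have $(t_*-t)N(t)>0$. Then $\sigma$ is a four-phase control with $t_2\le t_*\le t_3$.
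\end{lemma}

\begin{proof}
By Lemma \ref{le:contact}, $\Phi^+$ is continuous and the open set $\{\Phi>0\}$ is disjoint from $\cC$. This set is bounded, since $\Phi\to-\beta$. On each of its components $\dot\Phi=N$.

A positive left endpoint of a component is a zero of $\Phi$ with $N\ge0$. A right endpoint is not in $\cC$, since $h$ decreases up to it, so it is a zero of $\Phi$ with $N\le0$. Thus the closure of every component contains $t_*$. Up to finitely many points, $\{\Phi>0\}$ is therefore an interval $(t_2,t_3)$. If it is empty, take $t_2=t_3=t_*$.

Almost everywhere on $\{\Phi=0\}$ the derivative of $\Phi$ vanishes. By \eqref{eq:ids}, $N\ge0$ there, with equality outside $\cC$. Up to a null set, $\{\Phi=0\}$ thus lies in $\cC\cap[0,t_*]$. Finally, $\dot h=0$ almost everywhere on $\cC$, which gives $\sigma=1/g$ there.
\end{proof}

\section{Characterisation of the optimal control}\label{se:main}

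\subsection{Proportionate mixing and configuration networks}

\begin{theorem}\label{th:one}
Consider model \eqref{eq:N}, or model \eqref{eq:M} with $A$ of rank one, and assume \eqref{eq:H}. For every capacity and every feasible budget, every optimal control is a four-phase control and uses the whole budget.
\end{theorem}

\begin{proof}
It suffices to treat \eqref{eq:N}. The function $W=sky_1-y_2$ satisfies
\[
\dot W=sk'\dot\theta\,y_1+\sigma ky_1(sf-1)-W<-W ,
\]
and $W(0)\le0$. Hence $sg<1$ for $t>0$.

Here $N=-ay_1$, and \eqref{eq:adj} reads
\[
\dot a=\sigma(\ell_1f'+\ell_2k')y_1,\qquad \dot\ell_1=\ell_1-\sigma(\Phi+\beta)/y_1,\qquad d\ell_2=\ell_2\,dt-d\mu .
\]
Since $\ell_2$ is bounded, $\ell_2(t)=\int_{(t,\infty)}e^{t-t'}d\mu(t')\ge0$. By \eqref{eq:ham}, $\Phi+\beta\ge\ell_1y_1+\ell_2y_2$. It follows that
\begin{equation}\label{eq:l1}
\dot\ell_1\le(1-\sigma)\ell_1-\sigma\ell_2y_2/y_1 .
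\end{equation}
For large $t$ we have $\dot\ell_1=(1-\sigma f)\ell_1-\sigma a$, with $1-\sigma f$ bounded below by a positive constant. So $\ell_1$ is eventually positive if $\lambda_0>0$, and eventually zero if $\lambda_0=0$.

Let $\bar t=\infty$ in the first case. In the second, let $\bar t$ be the last point of the support of $\mu$, or $0$ if $\mu=0$. Integrating \eqref{eq:l1} backwards gives $\ell_1>0$ on $[0,\bar t)$. On this interval $m>0$, and $a$ is strictly increasing.

Suppose that $\beta=0$. Then $\bar t>0$, and $\Phi>0$ on $[0,\bar t)$ by \eqref{eq:ham}. This gives either an infinite cost or a load that decreases up to a contact point. Hence $\beta>0$. From $\bar t$ on we have $\Phi=-\beta$, so Lemma \ref{le:crit} applies with $t_*=\inf\{t:a(t)\ge0\}$.
\end{proof}

\begin{remark}
Suppose that $0<t_2<t_3$ and that the capacity is not reached after $t_2$. Then $\ell_2=0$ on $(t_2,t_3)$, and \eqref{eq:ids} gives $\frac{d}{dt}(\Phi/y_1)=\beta(f-1)/y_1$. Hence $\int_{t_2}^{t_3}(f-1)/y_1\,dt=0$. For one group this is the condition $w_b=0$ of \cite{BPSV}.
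\end{remark}

\subsection{General contact matrices and a small capacity}

From now on we consider \eqref{eq:M}. Let $v(x)$ be the Perron vector of $B(x)$, normalised by $pv=1$. We assume
\begin{equation}\label{eq:S}
1<r(x_0)<1/s,\qquad 0<h(0)<K,\qquad |y_0/h(0)-v(x_0)|\le K .
\end{equation}
The last condition says that the seed has the profile of an exponentially growing outbreak. We fix $A,x_0,p,w,s$ and take $K$ small. The positive constants $c,C,C_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the fixed data unless we say otherwise.

We measure the progress of the epidemic by the cumulative admissions $\xi=p(x_0-x)$, so that $\dot\xi=\sigma gh$. Define the \textbf{Perron curve} by
\[
\frac{dX}{d\xi}=-v(X),\qquad X(0)=x_0 .
\]
Since $\nabla r>0$, the reproduction number decreases along it. The curve remains positive while $r\ge1$, because $v_i/X_i=(Av)_i/r$ is bounded. It therefore meets the surface $\{r=1\}$ transversally, at a point $x^*=X(\xi^*)$. Put
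\[
\rho(\xi)=1-\frac1{r(X(\xi))},\qquad I=\int_0^{\xi^*}\rho\,d\xi .
\]
For $x$ near this arc, let $F(x)$ be the point where the integral curve of $v$ through $x$ meets $\{r=1\}$, and let $G=wF$. These functions are analytic, $G(x_0)=wx^*$, and $\nabla G\,v=0$.

The operator $\cL=B-r-vpB$ on $\ker p$ represents $B-r$ on the quotient $\R^n/\R v$. By the Perron--Frobenius theorem, its eigenvalues have negative real parts. With $Dv$ the Jacobian of $v$, define
\[
z=-r\cL^{-1}Dv\,v,\qquad \kappa=-\nabla G\,Bz/r .
\]
Differentiating $Bv=rv$ in the direction $v$ gives $(B-r)Dv\,v=-v\circ Av$ modulo $v$. Hence
\begin{equation}\label{eq:kappa}
\kappa=-\nabla G\,B(B-r)^{-2}(v\circ Av),
\end{equation}
where the inverse is taken on the quotient. We write $\kappa(\xi)$ for $\kappa(X(\xi))$. We shall see that admitting $d\xi$ patients at a steady load $h$ changes the best attainable outcome by about $\kappa h\,d\xi$. Speed is thus harmful where $\kappa<0$.

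Along a trajectory, write $r=r(x(t))$ and define
\[
q=y/h-v(x),\qquad \psi=-\nabla G\,Bq/r,\qquad \omega=1-r(x_\infty).
\]
We call $q$ the \textbf{lag} and $\omega$ the \textbf{overshoot}. The next three lemmas are proved in the Supplement.

\begin{lemma}\label{le:dyn}
The following estimates hold for every control, as long as $h\le K$.
\begin{enumerate}
\item[(a)] We have $|q|\le CK$ and $\int(h+|q|)\,dt\le C$. The quantities $y_i$, $(Ay)_i$, $(By)_i$ and $-\dot r$ are all comparable to $h$. Moreover,
\begin{equation}\label{eq:lag}
|(By)_i/y_i-r|\le C_0K,\qquad |g-r|\le C_0K,\qquad \dot q=\sigma\cL(q-hz)+O(K|q|).
\end{equation}
\item[(b)] For $t'\ge t$, we have $h(t')\le C\big(h(t)+|r(t)-1|^2\big)$.
\end{enumerate}
For a control that is admissible with budget $b$, we also have:
\begin{enumerate}
\item[(c)] $\omega\le C\big(\sqrt{h(t)}+|r(t)-1|\big)$ for all $t$. In particular, $\omega\le C\sqrt K$.
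\item[(d)] $x=X(\xi)+O(K)$, $\dot G=\sigma rh\psi$, $|dG/d\xi|\le CK$, and $G(x_\infty)-J\asymp\omega$.
\item[(e)] $b\ge I/K-C$ and $(\omega+K)^2\ge cKe^{I/K-b}$.
\end{enumerate}
\end{lemma}

Let $\eta:[0,\infty)\to(0,1]$ be a step function with finitely many jumps, all in $(0,\xi^*)$. Define the control $\sigma_\eta$ to be $1$ when $h<K\eta(\xi)$, to be $s$ when $h>K\eta(\xi)$, and to be $\min(1,1/g)$ otherwise. For $\eta\equiv1$ this is the rule followed in \eqref{eq:four} before $t_2$. Let $t_e$ be the first time at which $g=1$.

\begin{lemma}\label{le:step}
For small $K$, and with constants that may depend on $\eta$, the following hold.
\begin{enumerate}
\item[(a)] The control $\sigma_\eta$ respects the capacity, and $g<1$ and $\sigma_\eta=1$ after $t_e$. Its cost is $K^{-1}\int_0^{\xi^*}\rho/\eta\,d\xi+O(1)$. For $t\le t_e$,
\begin{equation}\label{eq:Gstep}
G(x(t))=wx^*+K\int_0^{\xi(t)}\kappa\eta\,d\xi+O(K^2).
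\end{equation}
For $\eta\equiv1$ the contact set is a single interval $[t_1,t_e]$.
\item[(b)] At an extra cost of at most $K^{-1/2}$, it can be changed into a control that respects the capacity and has
\[
J=wx^*+K\int_0^{\xi^*}\kappa\eta\,d\xi+O(K^2).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:adjoint}
There is a constant $\Lambda$ such that, for small $K$, every optimal control with $\omega\ge\Lambda K$ satisfies the hypotheses of Lemma \ref{le:crit}, with $r(t_*)=1+O(K)$.
\end{lemma}

\begin{theorem}\label{th:small}
Let $A$ be irreducible and assume \eqref{eq:S}. There are constants $K_0,c,C>0$ such that the following hold for $K\le K_0$.
\begin{enumerate}
\item We have $|b_{\min}-I/K|\le C$. For every $b\ge b_{\min}$,
\begin{equation}\label{eq:trade}
c\Delta-CK\le wx^*-V(b)\le C\Delta+CK,\qquad\text{where }\Delta=\sqrt K\,e^{-(b-I/K)/2}.
\end{equation}
\item If $b_{\min}\le b\le I/K+\ln(1/K)-C$, every optimal control is a four-phase control and uses the whole budget. Before $t_2$ it has a single arc at capacity, and $r(t_2)=1+O(K)$.
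\end{enumerate}
\end{theorem}

At the upper end of the range in the second statement we have $\Delta\asymp K$. By \eqref{eq:trade}, no further budget can then improve the outcome by more than $O(K)$.

\begin{proof}
The estimate of $b_{\min}$ follows from Lemma \ref{le:dyn}(e) and from Lemma \ref{le:step}(a) with $\eta\equiv1$. By Lemma \ref{le:dyn}(d), every admissible control satisfies
\[
c\omega-CK\le wx^*-J\le C\omega+CK .
\]
Together with Lemma \ref{le:dyn}(e), this gives the lower bound in \eqref{eq:trade}.

For the upper bound we need an admissible control with $\omega\le C(\Delta+K)$. If $b-I/K$ is less than a large constant, any admissible control will do, by Lemma \ref{le:dyn}(c). Otherwise, follow $\sigma_\eta$ with $\eta\equiv1$ until $r=1$. Then apply $\sigma=s$ until the budget is spent or a time $1/K$ has elapsed, and release. During the quarantine $\dot h/h\le-(1-s)+C_0K$. At its end, therefore, $h\le C(\Delta^2+K^2)$ and $|r-1|\le CK$. Lemma \ref{le:dyn}(b) shows that the capacity is respected afterwards, and Lemma \ref{le:dyn}(c) gives the bound on $\omega$.

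In the range of the second statement, with $C$ large, Lemma \ref{le:dyn}(e) gives $\omega\ge\Lambda K$. Also $sg<1$ by \eqref{eq:lag}. Lemmas \ref{le:adjoint} and \ref{le:crit} now give the four phases, and $\beta>0$ shows that the budget is used. Since $h$ decays exponentially on $(t_2,t_3)$, the number $r$ changes there by $O(K)$. Hence $r(t_2)=1+O(K)$. The single arc is given by Lemma \ref{le:step}(a).
\end{proof}

\subsection{Larger budgets}

\begin{theorem}\label{th:fail}
Let $A$ be irreducible, assume \eqref{eq:S}, and suppose that $\kappa<0$ at some point of $[0,\xi^*]$. Fix $\bar b>I$ and let $b=\bar b/K$. For small $K$, every four-phase control satisfies $J\le V(b)-cK$, where $c>0$ may depend on $\bar b$.
\end{theorem}

\begin{proof}
Consider a four-phase control. After $t_3$ we have $dh/d\xi=1-1/g$, so the load rises by at least $c\,[(r(t_3)-1-C_0K)^+]^2$. As the control is admissible, $r(t_3)\le1+C\sqrt K$. The same bound holds at $t_2$, since $r$ changes by $O(K)$ during the quarantine.

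The control thus agrees with $\sigma_\eta$, for $\eta\equiv1$, until $\xi=\xi^*-O(\sqrt K)$. After that $\xi$ increases by $O(\sqrt K)$. By \eqref{eq:Gstep} and Lemma \ref{le:dyn}(d),
\[
J\le G(x_\infty)=wx^*+K\int_0^{\xi^*}\kappa\,d\xi+O(K^{3/2}).
\]
Now let $\eta=1/2$ on a short interval inside $(0,\xi^*)$ where $\kappa<0$, and $\eta=1$ elsewhere. If the interval is short enough, $\int\rho/\eta<\bar b$. The control of Lemma \ref{le:step}(b) is then admissible, and its payoff is larger by at least $cK$.
\end{proof}

\begin{corollary}\label{co:iff}
For a nonnegative irreducible matrix $A$, the following are equivalent.
\begin{enumerate}
\item For all data $x_0,y_0,p,w,s,K,b$ satisfying \eqref{eq:H}, every optimal control of \eqref{eq:P} is a four-phase control.
\item The matrix $A$ has rank one.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{th:one} gives one implication. Let $A$ have rank at least two. We claim that $A(u\circ Au)$ is not parallel to $Au$ for some positive vector $u$.

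Otherwise $A(u\circ Au)=\chi(u)Au$ for all $u>0$. Two components of $Au$ are independent linear forms, so unique factorisation shows that $\chi$ is linear, say $\chi(u)=\sum\chi_ku_k$. Denote the columns of $A$ by $A_j$; they are nonzero. Comparing coefficients gives
\[
A_{kk}=\chi_k,\qquad (A_{jk}-\chi_k)A_j+(A_{kj}-\chi_j)A_k=0 .
\]
If $A_j$ and $A_k$ are independent, then $A_{jk}=\chi_k$. If $A_j=\tau A_k$, take a column $A_i$ independent of them. Then $\chi_j=A_{ij}=\tau A_{ik}=\tau\chi_k$, and again $A_{jk}=A_{jj}/\tau=\chi_k$. So all the rows of $A$ are equal, a contradiction.

Take $u$ as in the claim and put $x^*_i=u_i/(Au)_i$. Then $r(x^*)=1$, and $v(x^*)$ is a multiple of $u$. At $x^*$ the vector $B(v\circ Av)$ is nonzero modulo $v$, and hence so is $B(B-1)^{-2}(v\circ Av)$. Let $\delta$ be the representative of the latter with $\nabla r\,\delta=0$. Then $DF\,\delta=\delta$, and \eqref{eq:kappa} gives $\kappa(x^*)=-w\delta$.

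Since $\nabla r>0$, the vector $\delta$ has a positive entry, so $\kappa(x^*)<0$ for some positive $w$. Choose $x_0$ slightly before $x^*$ on its Perron curve, and $y_0=Kv(x_0)/2$. Theorem \ref{th:fail} then applies.
\end{proof}

In rank two we can say what replaces the four-phase strategy. Fix $\bar b>I$. If $\kappa\ge0$ on $[0,\xi^*]$, put $\lambda=0$ and $\eta^*\equiv1$. Otherwise put
\begin{equation}\label{eq:eta}
\eta^*(\xi)=\min\left\{1,\sqrt{\lambda\rho(\xi)/\kappa^-(\xi)}\right\},
\end{equation}
with the value $1$ where $\kappa\ge0$. Here $\lambda>0$ is determined by $\int_0^{\xi^*}\rho/\eta^*\,d\xi=\bar b$. This integral decreases continuously from $\infty$ to $I$ as $\lambda$ grows, and strictly while it exceeds $I$.

\begin{theorem}\label{th:two}
Let $A$ be irreducible of rank two. Assume \eqref{eq:S} and $h(0)\ge K^2$, and let $b=\bar b/K$ with $\bar b>I$ fixed. As $K\to0$,
\[
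V(b)=wx^*+K\int_0^{\xi^*}\kappa\eta^*\,d\xi+o(K).
\]
If $\kappa\not\equiv0$, then for any choice of optimal controls the occupancy $h/K$, as a function of $\xi$, converges to $\eta^*$ in $L^1(0,\xi^*)$. (It is set to zero after the end of the epidemic.)
\end{theorem}

\begin{proof}
The lower bound follows from Lemma \ref{le:step}(b), applied to step functions $\eta\ge\eta^*$ that are close to $\eta^*$ in $L^1$ and satisfy $\int\rho/\eta<\bar b$.

For the upper bound, take any admissible control. The range of $B$ is a plane containing $v$. Modulo $v$, the matrix $B$ acts on this plane as a scalar $r-\nu$, where $\nu=2r-\operatorname{tr}B>0$. Since $\nabla G\,v=0$, we get $\nabla G\,B\cL=-\nu\nabla G\,B$. Then \eqref{eq:lag} gives
\[
\dot\psi=-\sigma\nu(\psi-\kappa h)+O(K|q|).
\]
Define a smoothed load $\bar h\in(0,K]$ and its progress $\bar\xi$ by
\[
\dot{\bar h}=\sigma\nu(h-\bar h),\quad \bar h(0)=h(0),\qquad \dot{\bar\xi}=\sigma r\bar h,\quad \bar\xi(0)=0 .
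\]
We have $\int\bar h\,dt\le C$. The difference $\psi-\kappa\bar h$ starts at $O(K)$ and decays at rate $\sigma\nu$, with a forcing $O(K|q|+Kh)$. Hence $\int|\psi-\kappa\bar h|\,dt\le CK$. Integration by parts gives, uniformly in time,
\[
\xi-\bar\xi=\int\sigma(g-r)h\,dt+\int\frac r\nu\,d\bar h=O(K),\qquad
\int\sigma r\kappa(h-\bar h)\bar h\,dt=\int\frac{r\kappa}{2\nu}\,d(\bar h^2)=O(K^2).
\]
Let $\bar\eta$ be $\bar h/K$ as a function of $\bar\xi$, extended by $1$ if necessary. By Lemma \ref{le:dyn}(c,d),
\begin{equation}\label{eq:up}
J\le wx^*+\int_0^\infty\sigma r\kappa\bar h^2\,dt+O(K^2)=wx^*+K\int_0^{\xi^*}\kappa\bar\eta\,d\bar\xi+O(K^{3/2}).
\end{equation}

Next we use the budget. Fix $\delta>0$. We have $1-\sigma=\sigma(g-1)-\dot h/h$ and $\ln(h/h(0))\le\ln(1/K)$. While $\bar\xi\le\xi^*-\delta$, we also have $g-1=(1+o(1))r\rho(\bar\xi)$. Therefore
\[
\int_0^{\xi^*-\delta}\rho/\bar\eta\,d\bar\xi\le\bar b+o(1).
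\]
For each $\xi<\xi^*$, the value $\eta^*(\xi)$ maximises the concave function $\eta\mapsto\kappa\eta-\lambda\rho/\eta$ on $(0,1]$. Let $\Gamma(\xi,\eta)\ge0$ be the difference between the maximum and the value at $\eta$. Since $\lambda\int\rho/\eta^*=\lambda\bar b$ and $\rho/\eta^*$ is bounded,
\[
\int_0^{\xi^*}\kappa\bar\eta\le\int_0^{\xi^*}\kappa\eta^*-\int_0^{\xi^*-\delta}\Gamma(\xi,\bar\eta)\,d\xi+O(\delta)+o(1).
\]
With \eqref{eq:up}, this proves the expansion of $V$.

For optimal controls it also shows that $\Gamma(\xi,\bar\eta)\to0$ in measure. If $\kappa\not\equiv0$, then $\kappa$ has finitely many zeros by analyticity, so the maximiser is unique for almost every $\xi$. Hence $\bar\eta\to\eta^*$ in $L^1$.

It remains to pass from $\bar h$ to $h$. The inequality $\frac{d}{dt}(\bar h/h)\ge c-C\bar h/h$ gives $h\le C\bar h$. Take a bounded $C^1$ function $\tilde\eta$ within $\epsilon$ of $\eta^*$ in $L^1$, and put $\varphi=\bar h-K\tilde\eta(\bar\xi)$. For small $K$ we have $\int|\varphi|\bar h\,dt\le C\epsilon K$. Moreover, $\dot\varphi=\sigma\nu(h-\bar h)+O_\epsilon(K\bar h)$ and $|\dot h-\dot{\bar h}|\le C\bar h$. Integrating by parts,
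\[
\int\sigma\nu(h-\bar h)^2dt=-\int\varphi\,(\dot h-\dot{\bar h})\,dt+O_\epsilon(K^2)\le C\epsilon K .
\]
Since $\int h^2dt\le CK$, the Cauchy--Schwarz inequality gives $\int|h-\bar h|\,d\xi\le C\sqrt\epsilon\,K$. Together with $\xi-\bar\xi=O(K)$, this yields $\int|h/K-\tilde\eta(\xi)|\,d\xi\le C\sqrt\epsilon$ for small $K$. As $\epsilon$ is arbitrary, the proof is complete.
\end{proof}

\section{Examples with two groups}\label{se:examples}

Let $n=2$ and $\det A\ne0$, and keep the assumptions of Theorem \ref{th:two}. The second eigenvalue of $B$ is $r-\nu$, which has the sign of $\det A$. Using $\nabla G\,v=0$, formula \eqref{eq:kappa} becomes
\[
\kappa=-\frac{r-\nu}{\nu^2}\,v_1\,\partial_1G\,\big[(Av)_1-(Av)_2\big].
\]
The bracket has a constant sign along the Perron curve, because it vanishes only on a ray that is itself an integral curve of $v$. The factor $\partial_1G$ also has a constant sign. Indeed, the flow transports $\nabla G$ by invertible matrices, and $\nabla G\,v=0$ with $v>0$. Evaluating at $x^*$, we find
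\[
\operatorname{sign}\kappa=-\operatorname{sign}(\det A)\,\operatorname{sign}\big[(Av)_1-(Av)_2\big]\,\operatorname{sign}\big[w_1\partial_2r-w_2\partial_1r\big].
\]

Suppose that contacts are reciprocal, so that $A$ is symmetric. Then $\partial_ir$ is proportional to $(Av)_i^2$. Suppose also that they are assortative, $\det A>0$, and that group 1 is the more exposed, $(Av)_1>(Av)_2$. Then
\[
\kappa<0\quad\text{if and only if}\quad \frac{w_1}{w_2}>\left(\frac{(Av)_1}{(Av)_2}\right)^2\ \text{ at }x^* .
\]
If the vulnerable group is the less exposed one, then $\kappa>0$, and the hospitals should be kept full in the limit $K\to0$. If it is the more exposed one and the displayed inequality holds, the limiting occupancy is \eqref{eq:eta}. It decreases to zero like $\sqrt{\xi^*-\xi}$ as herd immunity approaches.

The effect does not require unequal risks. Take
\[
A=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad p=w=(1,1).
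\]
Then $r=\sqrt{x_1x_2}$, the quantity $H=\sqrt{x_1}-\sqrt{x_2}$ is constant along Perron curves, and $G=H^2+2$. For $H\neq0$ we obtain
\[
\kappa=-\frac{H^2}{4r(H^2+4r)},\qquad \eta^*=\min\left\{1,\frac{2}{|H|}\sqrt{\lambda(r-1)(H^2+4r)}\right\}.
\]
Here leaving beds empty reduces the total number of infections.

\section{Summary and future work}\label{se:summary}

We have studied the problem of \cite{BPSV} in structured populations with a common recovery rate, without a deadline and under assumption \eqref{eq:H}. Among irreducible contact matrices, the four-phase strategy is optimal for all data exactly when the rank is one. For a small capacity and a seed satisfying \eqref{eq:S}, it is optimal for every irreducible matrix as long as extra budget can still gain more than a constant times $K$. With a budget $\bar b/K$, $\bar b>I$, it loses an amount of order $K$ whenever speed is harmful at some stage. For rank two and $h(0)\ge K^2$, the limiting load is then given by \eqref{eq:eta}.

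Several questions remain. Our threshold $K_0$ is not explicit, and we have not proved uniqueness of the optimal control. In rank at least two we do not know the structure for budgets between the ranges of Theorems \ref{th:small} and \ref{th:fail}. For rank at least three we have not found the limiting load for large budgets. The lag then has several modes, and an oscillating load might be better than a steady one. An active deadline and unequal recovery rates are also not covered.

\section{Supplement}

\begin{proof}[Proof of Lemma \ref{le:dyn}]
(a) From $\frac{d}{dt}(x+y)=-y$ we get $\int y\,dt\le x_0+y_0$. So $x$ stays in a compact set of positive vectors, and $|\dot x|\le Ch$.

The vector $u=y/h$ satisfies $\dot u=\sigma(B-g)u$, where $g=r+pBq$. We have $(B-g)u=\cL q-(pBq)q$ and $\dot v=-\sigma rh\,Dv\,v+O(h|q|)$. Therefore
\[
\dot q=\sigma\cL(q-hz)+O(|q|^2+h|q|).
\]
The operator $\cL(x)$ has a quadratic Lyapunov function that depends smoothly on $x$, and $|\dot x|\le CK$. Hence every solution of $\dot\varphi=\sigma\cL\varphi+\phi$ in $\ker p$ satisfies
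\begin{equation}\label{eq:stab}
|\varphi(t)|\le Ce^{-c(t-t')}|\varphi(t')|+C\int_{t'}^te^{-c(t-t'')}|\phi(t'')|\,dt'' .
\end{equation}
As $|q(0)|\le K$, a continuity argument gives $|q|\le CK$. Integrating \eqref{eq:stab} then gives $\int|q|\,dt\le C$. The other statements follow, because $v$ and $\nabla r$ are positive.

(b, c) Fix $t$, and let $\zeta$ be the normalised left Perron vector of $B(x(t))$. At later times put $\varrho=\xi-\xi(t)$, which is comparable to $|x(t)-x|$. Then
\[
\zeta\dot y\le\sigma\zeta(B-1)y=\sigma\big[(r(t)-1)\zeta y-\zeta\diag(x(t)-x)Ay\big]\le\sigma h\big(C|r(t)-1|-c\varrho\big).
\]
Since $\dot\varrho\asymp\sigma h$, we obtain
\[
0\le\zeta y\le Ch(t)+C|r(t)-1|\varrho-c\varrho^2 .
\]
This gives (b), and also $\varrho\le C(\sqrt{h(t)}+|r(t)-1|)$, which gives (c). For the last assertion of (c), take the time at which $r=1$.

(d) We have $dx/d\xi=-Bu/g=-v(x)+O(K)$, and Gronwall's inequality gives $x=X(\xi)+O(K)$. Next, $\dot G=-\sigma h\nabla G\,Bu=\sigma rh\psi$, because $\nabla G\,Bv=0$. Finally, $x_\infty$ is reached from $F(x_\infty)$ by following $-v$ for a length comparable to $\omega$.

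(e) The time $t_e$ at which $g$ first equals $1$ is finite, since $h\to0$ and the cost is finite. It satisfies $\xi(t_e)=\xi^*+O(K)$. Let $h_m$ be the maximum of $h$ on $[0,t_e]$, attained at $t_m$. On $[0,t_e]$ we have $\sigma(g-1)\ge\max(0,\dot h/h)$. Hence
\[
\int_0^{t_e}\sigma(g-1)\,dt\ge\frac1{h_m}\int_0^{\xi(t_e)}\Big(1-\frac1g\Big)d\xi+\int_0^{t_m}\Big(1-\frac h{h_m}\Big)\frac{\dot h}{h}\,dt\ge\frac{I-CK}{h_m}+\ln\frac{h_m}{h(0)}-1 .
\]
Recall that $1-\sigma=\sigma(g-1)-\dot h/h$. The function $(I-CK)/h_m+\ln h_m$ is decreasing on $(0,K]$. So the cost $b_e$ spent before $t_e$ satisfies
\[
b_e\ge I/K+\ln(K/h(t_e))-C .
\]
This proves the first claim. After $t_e$ we have $\dot h/h\ge-(1-\sigma)-(\omega+C_0K)$. Consequently,
\[
\frac{h(t_e)e^{-(b-b_e)}}{\omega+C_0K}\le\int_{t_e}^\infty h\,dt\le C\big(r(t_e)-r(x_\infty)\big)\le C(\omega+C_0K),
\]
which proves the second.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:step}]
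(a) Each passage to a new level, including the first, takes place where $g-1$ and $1-sg$ are bounded below by a positive constant. So $|dh/d\xi|\ge c$ there. The passage changes $\xi$ by $O(K)$, changes $G$ by $O(K^2)$, and costs $O(1)$.

Each level is then held until the next jump of $\eta$, or until $t_e$. While it is held, $\dot\xi=K\eta$ and $1-\sigma=\rho(\xi)+O(K)$, which gives the cost before $t_e$. If the level is reached at time $t'$, then \eqref{eq:lag} and \eqref{eq:stab}, applied to $q-hz$, give
\[
|q-hz|\le CKe^{-c(t-t')}+CK^2 .
\]
Thus $\psi=\kappa h$ up to an error of the same size, and \eqref{eq:Gstep} follows from $\dot G=\sigma rh\psi$.

Now consider the times after $t_e$ at which $r\ge1-C_0K$. During this period $\xi$ changes by $O(K)$ and $|\dot h|\le CKh$. So $h\asymp K$ and $\dot h=O(K^2)$. The last level was held for a time of at least $c/K$, so \eqref{eq:stab} gives $q-hz=O(K^2)$, and hence $\dot q=O(K^2)$. Since $g=r+pBq$, we find
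\[
\dot g=\dot r+O(K^2)<0 .
\]
Thus $g<1$ during this period. Afterwards $g<1$ by \eqref{eq:lag}. So $h$ decreases after $t_e$, and $\sigma_\eta=1$.

(b) Follow $\sigma_\eta$ until a time $t_2$, and use $\sigma=s$ for ever after. The limit of $r$ depends continuously on $t_2$ and differs from $r(t_2)$ by $O(K)$. We can therefore choose $t_2$ so that this limit equals $1$. Then $\xi(t_2)=\xi^*+O(K)$.

Now end the quarantine after a time $K^{-1/2}$. At that moment $h+|r-1|\le C\exp(-cK^{-1/2})$. By Lemma \ref{le:dyn}(b,c), the capacity is respected afterwards and $\omega\le K^2$. After $\min(t_2,t_e)$ the variable $\xi$ increases by $O(K)$. The claim follows from \eqref{eq:Gstep} and Lemma \ref{le:dyn}(d).
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:adjoint}]
We choose a large constant $L$, then $\Lambda$ much larger than $L$, and finally $K$ small. The constants $c$ and $C$ below do not depend on $L$ or $\Lambda$. Let $t_a<t_b$ be the times at which $r=1+LK$ and $r=1-LK$. We show that $N/h$ decreases on $[t_a,t_b]$. We also show that, at the zeros of $\Phi$, $N$ is positive before this interval and negative after it.

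Put $\pi_i=\ell_iy_i$ and $\hat a_i=a_ix_i$. Then $m=\sum\pi_i$ and $N=-\hat aAy$. From \eqref{eq:adj}, \eqref{eq:ids} and \eqref{eq:lag},
\begin{equation}\label{eq:basic}
\dot{\hat a}_i=\sigma\pi_i\frac{(By)_i}{y_i},\qquad |N|\le C|a|h,\qquad |D-(r-1)m|\le C_0K|\pi| .
\end{equation}
We use the nonincreasing functions
\[
\alpha(t)=\sup_{[t,\infty)}|a|,\qquad M(t)=\sup_{[t,\infty)}|m|,\qquad \Pi(t)=\sup_{[t,\infty)}|\pi|,\qquad \Xi(t)=\sup_{[t,\infty)}|a|h\le K\alpha(t).
\]

\textbf{Step 1: a Markov chain.} Let $U(t',t)$ be the propagator of $\dot y=(\sigma B-1)y$. Since $A$ is irreducible and $\sigma\ge s$, the matrix
\[
P_{ij}=U_{ij}(t+1,t)\,y_j(t)/y_i(t+1)
\]
is stochastic, with entries at least some $\delta>0$. By \eqref{eq:adj}, the differential of $\ell(t')U(t',t)$ in $t'$ is $-(\sigma aB\,dt'+p\,d\mu)U(t',t)$. Therefore
\[
\pi(t)=\pi(t+1)P+R+R',\qquad |R|\le C\int_t^{t+1}|a|h\,dt',\qquad R'\ge0,\qquad |R'|=K\mu((t,t+1]).
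\]
By \eqref{eq:ids}, $|R'|\le2M(t)+C\Xi(t)$. Write $P$ as the matrix with all entries $\delta$ plus $1-n\delta$ times a stochastic matrix. This gives $|\pi P|\le n\delta|m|+(1-n\delta)|\pi|$. If $m\ge0$, it also gives $|(\pi P)^-|\le(1-n\delta)|\pi^-|$. Iterating, we obtain
\begin{align}
\Pi&\le C(M+\Xi),\label{eq:D1}\\
|\pi^-(t)|&\le C\int_t^\infty e^{-c(t'-t)}|a|h\,dt'\qquad\text{if } m\ge0\text{ on }[t,\infty).\label{eq:D2}
\end{align}

\textbf{Step 2: the end of the epidemic.} Let $t_0=\sup\{t:N(t)>0\}$, with $t_0=0$ if this set is empty. It is finite by condition 1 of section \ref{se:pmp}. On $[t_0,\infty)$ the function $m$ is nonincreasing and tends to zero, so $m\ge0$. By \eqref{eq:basic} and \eqref{eq:D2},
\[
|\hat a^+(t)|\le C\lambda_0+C\int_t^\infty|a|h\,dt' .
\]
The inequality $N\le0$ gives $|\hat a^-|\le C|\hat a^+|$. Since $\int h\,dt\le C$, Gronwall's inequality yields $\alpha(t_0)\le C\lambda_0$. We claim that
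\begin{equation}\label{eq:tail}
t_0<t_b,\qquad \alpha(t_b)\le C\lambda_0,\qquad m(t_b)\ge c\Lambda K\lambda_0 .
\end{equation}
If $\lambda_0=0$, the costates vanish after the last contact point. The claim is then clear, since $r\ge1-C_0K$ on $\cC$ by Lemma \ref{le:contact}.

Suppose that $\lambda_0>0$. For a small constant $\epsilon\le1/2$, let $t_d>t_b$ be the time at which $r=1-(1-\epsilon)\omega$. There is no contact after $t_d$. Comparison with $v(x(t_d))$ gives $|U(t',t)|\le Ce^{-\omega(t'-t)/2}$ for $t'\ge t\ge t_d$. Hence, for $t\ge\max(t_0,t_d)$,
\[
|\ell(t)|=\Big|\int_t^\infty\sigma aB\,U(t',t)\,dt'\Big|\le\frac{C\lambda_0}{\omega},\qquad |a(t)-\lambda_0w|\le\frac{C\lambda_0}{\omega}\int_{t_d}^\infty h\,dt'\le C\epsilon\lambda_0 .
\]
For small $\epsilon$ this gives $N\le-c\lambda_0h$ at these times, so that $t_0<t_d$. Integrating $dm$ from $t_d$ to infinity and using monotonicity, we get $m\ge c\lambda_0\omega\ge c\Lambda K\lambda_0$ on $[t_0,t_d]$.

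If $t_0>0$, then at $t_0$ we have $D\ge N=0$. Also $|\pi|=m+2|\pi^-|\le2m$ there, by \eqref{eq:D2}. Now \eqref{eq:basic} gives $r(t_0)\ge1-2C_0K$, and \eqref{eq:tail} follows.

\textbf{Step 3: the interval $[t_a,t_b]$.} On this interval Lemma \ref{le:dyn}(c) gives $h\ge c\Lambda^2K^2$. Also $\int_{t_a}^{t_b}h\,dt\le CLK$. Hence $K(t_b-t_a)\le CL/\Lambda^2$. For $t\in[t_a,t_b]$, \eqref{eq:basic}, \eqref{eq:tail} and \eqref{eq:D1} give
\[
K\alpha\le CK\lambda_0+CK(t_b-t_a)\Pi\le\frac C\Lambda M+\frac{CL}{\Lambda^2}(M+K\alpha).
\]
Therefore
\begin{equation}\label{eq:win}
K\alpha\le CM/\Lambda\qquad\text{on }[t_a,t_b].
\end{equation}
It follows that $\int_t^\infty N^+dt'\le CLK\alpha(t)\le M(t)/2$. By \eqref{eq:ids}, $m$ can thus increase by at most $M(t)/2$ between any two times in $[t,\infty)$. Since $m\to0$, we have $m\ge-M(t)/2$ on $[t,\infty)$. Hence $M(t)=\sup_{[t,\infty)}m$, and so $m(t)\ge M(t)/2$.

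In particular, $m\ge0$ on $[t_a,\infty)$. Then \eqref{eq:D2} and \eqref{eq:win} give $|\pi^-|\le Cm/\Lambda$ on $[t_a,t_b]$. With $u=y/h$ we have $|\dot u|\le CK$, and so
\begin{equation}\label{eq:mono}
\frac{d}{dt}\frac Nh=-\dot{\hat a}Au-\hat aA\dot u\le-cm+C|\pi^-|+CK\alpha\le-cM\qquad\text{on }[t_a,t_b].
\end{equation}

\textbf{Step 4: bounds in terms of $\beta$.} Where $\Phi>0$, \eqref{eq:ham}, \eqref{eq:ids} and \eqref{eq:basic} give
\[
(1-sr)\Phi\le(r-1)\beta-N+C_0K|\pi| .
\]
Thus $m\le C(\beta+\Xi+K\Pi)$ at all times.

We also have $m(t)\ge-C_0\Pi(t)/L$. Indeed, suppose that this fails at some $t$, which must be less than $t_a$. On $[0,t_a]$ we have $g>1$, so by Lemma \ref{le:contact} the function $m$ is continuous there and equals $\beta$ on $\cC$. While $m<-C_0\Pi(t)/L$, we have $\Phi<0$ and
\[
\dot m=N=D\le LKm+C_0K\Pi(t)<0 .
\]
So $m$ stays negative until $t_a$, contradicting Step 3.

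Inserting the two bounds into \eqref{eq:D1}, with $L$ large and $K$ small, we obtain
\begin{equation}\label{eq:E}
\Pi\le C(\beta+\Xi)\qquad\text{on }[0,\infty).
\end{equation}
Together with \eqref{eq:win} and $M\le\Pi$, this gives
\begin{equation}\label{eq:ta}
\Pi(t_a)+K\alpha(t_a)\le C\beta .
\end{equation}
If $\beta=0$, then \eqref{eq:basic}, \eqref{eq:E} and \eqref{eq:ta} give $\alpha(t)\le C\int_t^{t_a}\alpha\,dt'$ for $t\le t_a$. Then $a$ and $\ell$ vanish, and so do $\lambda_0$ and $\mu$, which is impossible. Hence $\beta>0$.

\textbf{Step 5: the other zeros of $\Phi$.} At a zero of $\Phi$ we have $m=\beta$ and $N=D$. If the zero lies in $[t_b,\infty)$, then \eqref{eq:basic} and \eqref{eq:ta} give $N\le(C-L)K\beta<0$.

Suppose that some zero in $[0,t_a]$ has $N\le0$, and let $t_c$ be the last one. All zeros in $(t_c,t_a]$ have $N>0$, so no component of $\{\Phi>0\}$ ends in that interval. As in Lemma \ref{le:crit}, there is $t_2\in[t_c,t_a]$ such that $\sigma$ follows the first two lines of \eqref{eq:four} on $(t_c,t_2)$ and equals $s$ on $(t_2,t_a)$.

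On the first interval $h$ is nondecreasing. On the second it decays exponentially, and $h(t_a)\ge cK^2$, so $t_a-t_2\le C\ln(1/K)$. Let $\chi=h$ on $[t_c,t_2]$ and $\chi=K$ on $(t_2,t_a]$. Then $\chi$ is nondecreasing, $\chi\ge h$, and $\int_{t_c}^{t_a}\chi\,dt\le C$. By \eqref{eq:basic} and \eqref{eq:ta},
\[
\Xi(t)\le C\beta+C\int_t^{t_a}\chi\,\Pi\,dt'\qquad\text{for }t\in[t_c,t_a].
\]
Now \eqref{eq:E} and Gronwall's inequality give $\Pi(t_c)\le C\beta$. By \eqref{eq:basic}, $N(t_c)\ge(L-C)K\beta>0$, a contradiction.

Finally, let $t_*=\inf\{t\ge t_a:N(t)\le0\}$, which is at most $t_b$ by \eqref{eq:tail}. Every zero of $\Phi$ before $t_*$ has $N>0$. If $t\in(t_*,t_b]$ is a zero, then $M\ge\beta$ on $[t_*,t]$, and \eqref{eq:mono} gives $N(t)<0$. The zeros after $t_b$ were treated above. This proves the lemma.
\end{proof}

\end{document}
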